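\documentclass[conference,onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\Var}{\operatorname{Var}}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}[theorem]{\textbf{Lemma}}
\newtheorem{proposition}[theorem]{\textbf{Proposition}}

\begin{document}
\title{\large\textbf{ONE SIDE CHANNEL FOR ALL LAYERS: CONCENTRATION OF\\ HIDDEN OVERLAPS IN OPTIMAL BAYESIAN INFERENCE}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In optimal Bayesian inference, a Gaussian side channel of vanishing strength $s_n$ makes the overlap of the perturbed variable concentrate. We ask whether it does the same for variables computed from that one, such as the hidden layers of a network. We prove that perturbing the input removes the thermal fluctuations of all overlaps and multi-overlaps, for every prior, every likelihood and every Lipschitz network of bounded depth, proportional widths and bounded spectral norms, if and only if $1/s_n$ grows more slowly than every iterated logarithm. The critical strength is $n^{-1/d}$ for entrywise polynomials of degree $d$, $1/\log n$ for one layer, and $1/\log\log n$ for two. The same perturbation makes any further side information of $n^{1-\kappa}$ nats redundant, in every layer. The main tool is a dimension-free deconvolution theorem for deep networks.
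\end{abstract}

\section{\textbf{INTRODUCTION}}
Much of the rigorous theory of high-dimensional Bayesian inference rests on a device from spin glasses. One gives the statistician a little side information, too little to change the limiting free energy, and the overlap between the signal and a posterior sample then concentrates. The side information may come from an erasure channel \cite{Mon,CKPZ} or from a Gaussian one \cite{KM,Eld,EM}. Barbier \cite{Bar,BarLong} treated signals with vector entries, for which the overlap is a matrix. Later work gave other bounds \cite{Ree}, allowed a growing rank \cite{BKR}, and tied concentration to differentiability of the free energy \cite{CI}.

These results control the variable that is perturbed. When other order parameters are needed, the practice is to add more channels. In multi-layer models the hidden variable of interest receives its own perturbation \cite{Gab}, and a footnote of \cite{Bar} describes this as necessary. To control all multi-overlaps of soft spins, Barbier and Panchenko \cite{BP} add a Gaussian channel for each power of the signal and a family of exponential channels.

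In this paper we ask how far the effect of the single channel of \cite{Bar} extends. It reaches every deterministic hidden layer, whatever the weights, provided that it vanishes very slowly. The slowness is unavoidable: a hidden layer at depth $L$ can keep two distinct phases at a strength of order one over the $L$-fold logarithm of $n$. We know of no earlier result of either kind.

We reduce the question to estimating linear statistics of a hidden layer from one very noisy copy of the input. For entrywise functions this is a classical problem \cite{LNS,CL}. For deep networks, polynomial approximation meets an obstacle, because a linear layer can turn uniformly small errors into a few very large ones. We approximate instead by solutions of the heat equation that extend backwards for all time and stay Lipschitz.

\section{\textbf{OPTIMAL INFERENCE WITH HIDDEN LAYERS}}
\subsection{\textbf{General setting}}
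The signal is a random matrix $X\in[-1,1]^{n\times K}$, with $K$ fixed. We write $D$ for the data together with the hyper-parameters. A \emph{base model} is any joint law of $(X,D)$, known to the statistician. No factorization or symmetry is assumed. Matrices carry the Frobenius norm and inner product, and $x_i$ is the $i$-th row of $x$.

A \emph{network of depth $L$ and bound $B$} is a map $\Phi(x)=x^{(L)}$ given by
\begin{equation}\label{net}
x^{(0)}=x,\qquad x^{(\ell)}=\phi^{(\ell)}\big(\theta^{(\ell)}x^{(\ell-1)}\big)\in\RR^{n_\ell\times K},\qquad 1\le\ell\le L .
\end{equation}
Here $n_\ell\le Bn$, and $\theta^{(\ell)}$ is a linear map of operator norm at most $B$. The activation $\phi^{(\ell)}:\RR^K\to\RR^K$ acts on each row, is $B$-Lipschitz, and satisfies $\|\phi^{(\ell)}(0)\|\le B$. The weights may be any measurable functions of $D$, so they may be correlated with $X$. We have $\|\Phi(X)\|\le b\sqrt n$ for some $b=b(L,B,K)$.

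Let $x,x^1,x^2,\ldots$ be independent posterior samples. The \emph{overlap matrix} and the \emph{multi-overlaps} of $\Phi$ are
\[
Q_\Phi\equiv\frac1n\Phi(X)^\intercal\Phi(x),\qquad R\equiv\frac1n\sum_i\prod_{\nu=1}^r f_\nu\big(\Phi_i(x^\nu)\big),
\]
where $r$ and the Lipschitz functions $f_\nu:\RR^K\to[-1,1]$ are fixed. We also count the entries of $\Phi(x^1)^\intercal\Phi(x^2)/n$ as multi-overlaps. By the Nishimori identity, this matrix has the same law as $Q_\Phi$ given the observations.

\subsection{\textbf{Examples}}
Every hidden layer of a network is the output of a shorter network. Thus \eqref{net} covers the layers of a multi-layer generalized linear model with deterministic Lipschitz activations and an arbitrary output channel. It also covers spiked matrix models with a generative prior \cite{Aub}, where $X$ is the latent variable and $\Phi(X)$ is the spike. Random weights are covered on the event that their norms are bounded. With identity weights we obtain the \emph{entrywise features} $\Phi(x)=(\phi(x_i))_{i\le n}$, whose multi-overlaps include those of \cite{BP}.

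A layer may also depend, in a Lipschitz way, on bounded internal noise, provided that this noise is included among the columns of $X$ and is perturbed with them. Some such proviso is needed. A layer of pure random signs observed through a spiked Wigner matrix keeps its sign symmetry, whatever is revealed about the input.

\section{\textbf{THE INPUT PERTURBATION, AND RESULTS}}
\subsection{\textbf{The side channel}}
We use exactly the perturbation of \cite{Bar}:
\[
Y=X\lambda^{1/2}+Z ,
\]
where $Z$ has independent standard Gaussian entries. The symmetric matrix $\lambda$ has off-diagonal entries in $(s_n,2s_n)$ and diagonal entries in $(2Ks_n,(2K+1)s_n)$, and $\EE_\lambda$ is the uniform average over this box. Throughout, $s_n\to0_+$, so the limiting free energy is unchanged \cite{Bar}. The bracket $\langle-\rangle$ is the posterior average given $(D,Y)$, and $\EE$ is the expectation at fixed $\lambda$. The thermal fluctuations of the hidden overlap are
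\[
\mathcal V_n(\Phi)\equiv\EE_\lambda\EE\big\langle\|Q_\Phi-\langle Q_\Phi\rangle\|^2\big\rangle .
\]
For the identity map they vanish as soon as $ns_n\to\infty$ \cite{Bar}.

\subsection{\textbf{Main results}}
We write $\log^{(h)}$ and $e_h$ for the $h$-fold iterates of $\log$ and $\exp$.

\begin{theorem}[Thermal fluctuations in hidden layers]\label{thm:deep}
For every $L\ge1$ there are an integer $h(L)$, with $h(1)=1$ and $h(2)=2$, and a constant $c(L,K)>0$ such that the following hold.

(a) If $s_n\log^{(h(L))}n\to\infty$, then $\mathcal V_n(\Phi)\to0$, and $\EE_\lambda\EE\langle(R-\langle R\rangle)^2\rangle\to0$ for every multi-overlap. The convergence is uniform over base models and over networks of depth $L$ and fixed bound $B$.

(b) If $s_n\log^{(L)}n\le c(L,K)$ for infinitely many $n$, then there are base models and networks of depth $L$ and bound $\pi$ with $\limsup\mathcal V_n(\Phi)>0$.

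Consequently, $\mathcal V_n(\Phi)\to0$ for all base models and all networks of fixed depth and bound if and only if
\begin{equation}\label{slow}
s_n\log^{(j)}n\to\infty\quad\text{for every }j.
\end{equation}
\end{theorem}

For the last assertion, note that if \eqref{slow} fails for some $j$, then (b) applies with $L=j+1$. One sequence satisfying \eqref{slow} is $s_n=1/\log^*n$, where $\log^*n$ counts the logarithms needed to bring $n$ below $1$. At depths $1$ and $2$ the two parts identify the critical scale. For a given $L\ge3$ our $h(L)$ is larger than $L$, and we leave open whether $h(L)=L$ is possible.

The total fluctuations $\Var(R)\equiv\EE\langle(R-\EE\langle R\rangle)^2\rangle$ need not vanish in a general model, since $D$ may select one of two unrelated priors. The next result shows that if additional weak perturbations make them vanish, then they vanish already. Given a further observation $W$, write $\langle-\rangle_W$ and $\Var_W$ for the same objects in the model with observations $(D,Y,W)$.

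\begin{theorem}[Redundancy of other perturbations]\label{thm:red}
Assume the hypothesis of Theorem~\ref{thm:deep}(a), and fix $\kappa>0$. Uniformly over base models, networks of depth $L$ and bound $B$, and all $W$ with $I(X;W|D,Y)\le n^{1-\kappa}$,
\[
\frac1n\EE_\lambda\EE\big\|\langle\Phi\rangle_W-\langle\Phi\rangle\big\|^2\to0,\qquad
\EE_\lambda\Var(R)\le\EE_\lambda\Var_W(R)+o(1)
\]
for every multi-overlap $R$.
\end{theorem}

By uniformity, one may average over any parameters of $W$. For example, the theorem of \cite{Bar} on total fluctuations can be applied to a bounded hidden layer with its own channel of strength $n^{-1/8}$, which carries $O(n^{7/8})$ nats. Whenever the free energy hypothesis of that theorem holds there, uniformly in $\lambda$, the total fluctuations also vanish with the second channel removed.

For entrywise features a much weaker perturbation suffices.

\begin{theorem}[Entrywise features]\label{thm:entry}
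Let $\Phi(x)=(\phi(x_i))_{i\le n}$, with $\phi$ independent of $n$.

(a) For $d\ge1$, $\mathcal V_n(\Phi)\to0$ for all base models and all polynomials $\phi$ of degree at most $d$ if and only if $ns_n^d\to\infty$.

(b) The same holds for all continuous $\phi$ if and only if $s_n=n^{-o(1)}$. In that case the conclusions of Theorems~\ref{thm:deep}(a) and \ref{thm:red} hold for each such $\Phi$.
\end{theorem}

In particular, at strength $n^{-o(1)}$ the linear Gaussian channel alone gives thermal concentration of all multi-overlaps of the signal, for every prior.

\section{\textbf{PROOFS}}
For a Lipschitz map $F$, let $P_tF(x)\equiv\EE F(x+\sqrt t\,Z)$. The positive results for networks rest on the following statement, which involves no prior.

\begin{proposition}[Deconvolution of a network]\label{prop}
For every $L$ there is $h(L)$, with $h(1)=1$ and $h(2)=2$, with the following property. For every network $\Phi$ of depth $L$ and bound $B$, every $\varepsilon>0$ and every $T\ge1$, there is a map $\Psi$ such that
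\[
\sup_x\|P_T\Psi(x)-\Phi(x)\|\le\varepsilon\sqrt n,\qquad \Lip\Psi\le e_{h(L)}(CT),
\]
where $C$ depends only on $L,B,K,\varepsilon$.
\end{proposition}

The construction is explicit, and measurable in the weights. We first deduce concentration from the proposition, then prove it, and finally give the counterexamples.

\subsection{\textbf{From deconvolution to concentration}}
\begin{lemma}[Effect of extra information]\label{lem:info}
Let $\Phi,\Psi$ be maps that may depend on $D$, with $\|\Phi(X)\|\le b\sqrt n$, $\|P_T\Psi(X)-\Phi(X)\|\le\varepsilon\sqrt n$ and $\Lip\Psi\le\Lambda$. If $I(X;W|D,Y)\le\iota$, then
\begin{equation}\label{info}
\frac1n\EE_\lambda\EE\|\langle\Phi\rangle_W-\langle\Phi\rangle\|^2\le\frac{Kb^2}{Ts_n}+4b\varepsilon+2b\Lambda\sqrt{\frac{2T\iota}{n}} .
\end{equation}
\end{lemma}
\begin{IEEEproof}
Put $O=(D,Y)$, $V=\langle\Phi\rangle_W$, and $Y'=X+\sqrt T Z'$ with fresh noise $Z'$. Using $(O,Y')$ and independent randomness, draw $V'$ from the law of $V$ given $(O,Y')$. Then $(O,Y',V')$ and $(O,Y',V)$ have the same law, and
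\[
I(V';Y'|X,O)\le I(V';X,Y'|O)=I(V';Y'|O)=I(V;Y'|O)\le\iota .
\]
Let $\xi=\Psi(Y')-P_T\Psi(X)$. Given $(X,O)$, and for fixed $\|v\|\le b\sqrt n$, Gaussian concentration shows that $v\cdot\xi$ is centered and sub-Gaussian with variance proxy $b^2nT\Lambda^2$. The Donsker--Varadhan inequality, used as in \cite{RZ}, gives $\EE[V'\cdot\xi]\le b\Lambda\sqrt{2nT\iota}$.

On the other hand,
\[
\EE[V'\cdot\Psi(Y')]=\EE[V\cdot\Psi(Y')]=\EE[V\cdot P_T\Psi(X)].
\]
Hence $\EE[(V-V')\cdot\Phi(X)]\le2b\varepsilon n+b\Lambda\sqrt{2nT\iota}$. Since $\EE\|V'\|^2=\EE\|V\|^2$,
\begin{equation}\label{risk}
\EE\|\Phi(X)-V'\|^2\le\EE\|\Phi(X)-V\|^2+4b\varepsilon n+2b\Lambda\sqrt{2nT\iota}.
\end{equation}

Let ${\rm mmse}(\lambda)=\EE\|\Phi(X)-\langle\Phi\rangle\|^2\in[0,b^2n]$. The pair $(Y,Y')$ is equivalent to one channel with matrix $\lambda+I_K/T$. So the left side of \eqref{risk} is at least ${\rm mmse}(\lambda+I_K/T)$. The first term on the right equals ${\rm mmse}(\lambda)-\EE\|V-\langle\Phi\rangle\|^2$. Finally, the laws of $\lambda$ and $\lambda+I_K/T$ are within $K/(Ts_n)$ in total variation. Averaging over $\lambda$ proves \eqref{info}.
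\end{IEEEproof}

\textbf{Thermal fluctuations}: Let $\Sigma$ be the posterior covariance of $\Phi(x)$, viewed as a vector. Let $\gamma=\|\Sigma\|_{\rm op}/n\le b^2$, and let $v$ be a top unit eigenvector. Take
\[
W=v\cdot\Phi(X)/\sqrt n+\mathcal N(0,1),
\]
for which $\iota=b^2/2$ is admissible. Given $(D,Y)$, the best linear estimator based on $W$ lowers the variance of $v\cdot\Phi(X)/\sqrt n$ by $\gamma^2/(1+\gamma)$. Therefore $\EE_\lambda\EE\gamma^2$ is at most $1+b^2$ times the right side of \eqref{info}. Moreover, $\mathcal V_n(\Phi)\le Kb^2\,\EE_\lambda\EE\gamma$.

If all replicas but $x^\nu$ are fixed, $R$ is a linear form in $(f_\nu(\Phi_i(x^\nu)))_i$ with coefficients of norm $O(n^{-1/2})$. By the Efron--Stein inequality, its thermal variance is at most $C\sum_\nu\gamma_\nu$, where $\gamma_\nu$ corresponds to the map $f_\nu\circ\Phi$. This map is again a network of depth $L$, once padded with zero columns.

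\textbf{Proof of Theorems~\ref{thm:deep}(a) and \ref{thm:red}}: Fix $\delta,\varepsilon>0$ and take $T=1/(\delta s_n)=o(\log^{(h(L))}n)$. Proposition~\ref{prop} gives $\Lambda=n^{o(1)}$. For $\iota\le n^{1-\kappa}$ or $\iota=O(1)$, the right side of \eqref{info} is thus $Kb^2\delta+4b\varepsilon+o(1)$. Letting $\delta,\varepsilon\to0$ proves Theorem~\ref{thm:deep}(a) and the first claim of Theorem~\ref{thm:red}.

Apply that claim to each $f_\nu\circ\Phi$. Since $\langle R\rangle=n^{-1}\sum_i\prod_\nu\langle f_\nu(\Phi_i)\rangle$, we get $\EE_\lambda\EE(\langle R\rangle_W-\langle R\rangle)^2\to0$. Now $\Var(R)$ is the mean thermal variance plus the variance of $\langle R\rangle$, whereas $\Var_W(R)$ is at least the variance of $\langle R\rangle_W$. As $R$ is bounded, the second claim follows.

\textbf{Sufficiency in Theorem~\ref{thm:entry}}: Consider a monomial $z^\beta$ on $\RR^K$ with $1\le|\beta|\le d$. The derivatives of the Gaussian density are linearly independent. So there is $\psi\in C_c^\infty(\RR^K)$ such that the Taylor polynomial of order $d$ of $P_1\psi$ at $0$ is $z^\beta$. The function $\Psi(y)=T^{|\beta|/2}\psi(y/\sqrt T)$ then satisfies $P_T\Psi(z)=z^\beta+O(T^{-1/2})$ on $[-1,1]^K$.

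For a polynomial of degree $d$, Lemma~\ref{lem:info} therefore applies with $\varepsilon=O(T^{-1/2})$ and $T\Lambda^2=O(T^d)$. Taking $T=1/(\delta s_n)$ and $\iota=O(1)$ proves sufficiency in (a). For (b), approximate the continuous function uniformly by a polynomial. Then $T\Lambda^2=n^{o(1)}$, and the preceding proof applies unchanged.

\subsection{\textbf{Deconvolution of a network}}
For $F:\RR^N\to\RR^m$ put $\|F\|_*\equiv\sup_{x,i}|F_i(x)|+\Lip F$. The operators $P_t$ contract both terms. We use two elementary facts.

First, let $w:\RR^N\to\RR^{m\times p}$ be a random $\Lambda$-Lipschitz map, and let $\Gamma\in C^1(\RR^p)$ act on rows. If $\Gamma(w_i(x))$ and $\nabla\Gamma(w_i(x))$ have $L^2$ norm at most $\eta$ for all $x$ and $i$, then
\begin{equation}\label{avg}
\|\EE\,\Gamma(w)\|_*\le(1+\Lambda)\eta .
\end{equation}
Indeed, for a unit vector $v$, the derivative of $\sum_iv_i\Gamma(w_i)$ along a unit-speed segment is at most $\Lambda(\sum_iv_i^2\|\nabla\Gamma(w_i)\|^2)^{1/2}$, whose mean is at most $\Lambda\eta$.

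Second, if each coordinate of $\xi\in\RR^j$ is centered and sub-Gaussian with variance proxy $\sigma^2$, then by convexity
\begin{equation}\label{subg}
\EE e^{t\|\xi\|}\le\max_l\EE e^{tj|\xi_l|}\le2e^{t^2j^2\sigma^2/2},\qquad t\ge0.
\end{equation}

We say that a map $g$ has \emph{type $(h,\alpha)$} if there are maps $(g_t)_{t\ge0}$ with
\[
g_0=g,\qquad P_\tau g_{t+\tau}=g_t,\qquad\Lip g_t\le e_h(t+\alpha).
\]
Linear layers preserve this property, with a larger $\alpha$. We show that activations do too, up to a uniformly small error and a larger $h$.

Fix $g:\RR^N\to\RR^{m\times K}$ of type $(h,\alpha)$, with $h\ge1$ and $\alpha\ge2$. For $a\ge\alpha$, let $\mathcal F(a)$ be the class of maps $F:\RR^N\to\RR^m$ of the form
\[
F(x)=\EE_\zeta\,G(u(x)),\qquad u(x)=\big(g_{t_1}(x+\zeta^1),\ldots,g_{t_q}(x+\zeta^q)\big)\in\RR^{m\times p}.
\]
Here $p=qK\le a$, all $t_j\le a$, and the $\zeta^j$ are jointly Gaussian, possibly degenerate. The function $G\in C^2(\RR^p)$ acts on rows, with $\|\nabla G\|\le a$ and $\|\nabla^2G\|_{\rm op}\le a$. Thus $\Lip F\le a^2e_h(2a)$.

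\begin{lemma}[One backward step]\label{lem:step}
There is $H=H(h)\ge1$ such that for every $a\ge\alpha$ and $F\in\mathcal F(a)$, some $F'\in\mathcal F(e_H(a))$ satisfies $\|P_aF'-F\|_*\le1/a$.
\end{lemma}
\begin{IEEEproof}
We use a Taylor expansion with independent copies, a familiar method of bias reduction \cite{KL}. In this proof $C$ denotes sufficiently large absolute constants. Fix $\zeta$; the choices below do not depend on it. Let $u_\tau$ be obtained from $u$ by adding $\tau$ to every $t_j$. Then $P_\tau u_\tau=u$ and $\Lip u_\tau\le\Lambda(\tau)\equiv a\,e_h(\tau+2a)$.

\emph{Step 1: band-limiting.} Let $\omega\in\RR^p$ have independent coordinates with density proportional to $(\sin z/z)^4$. Put $\bar G(w)=\EE G(w+\rho\omega)$, with $1/\rho=Ca^3\Lambda(0)$. Both $\bar G-G$ and its gradient are $O(a^2\rho)$, so \eqref{avg} gives
\[
\|\bar G(u)-G(u)\|_*\le1/(3a).
\]
Each first derivative of $\bar G$ is bounded by $a$ and has Fourier support in $[-4/\rho,4/\rho]^p$. Bernstein's inequality then bounds the derivatives, as multilinear forms:
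\begin{equation}\label{bern}
\|\nabla^j\bar G\|\le p^{j/2}a(4/\rho)^{j-1}\le\Omega^j\quad(j\ge1),\qquad\Omega\equiv4a^2/\rho .
\end{equation}

\emph{Step 2: expansion around a noisy copy.} Set $k=\lceil C\Omega^2a^3\Lambda(2a)^2\rceil$. With independent noises, and for $1\le j\le k$, put
\[
y^0=x+\sqrt{2a}\,Z^0,\quad y^j=x+\sqrt{2ka}\,Z^j,\qquad w^0=u_{2a}(y^0),\quad w^j=u_{2ka}(y^j).
\]
The matrices $w^0,\ldots,w^k$ are independent, with common mean $u(x)$. Let $d^j=w^j-w^0$, let $d=(d^1,\ldots,d^k)$, and define row by row
\[
J(w^0,d)=\sum_{j=1}^k\frac1{j!}\nabla^j\bar G(w^0)[d^1,\ldots,d^j].
\]
Averaging first over $w^1,\ldots,w^k$ gives $\EE[\bar G(w^0)+J]-\bar G(u)=\EE\,\Gamma(w^0,u)$, where
\[
\Gamma(w,u)=\sum_{j=0}^k\frac1{j!}\nabla^j\bar G(w)[(u-w)^{\otimes j}]-\bar G(u).
\]
The gradient of $\Gamma$ in $w$ telescopes to $\nabla^{k+1}\bar G(w)[(u-w)^{\otimes k},\cdot\,]/k!$. Up to sign, $\Gamma$ and its gradient in $u$ are Taylor remainders of $\bar G$ and $\nabla\bar G$. By \eqref{bern} and $z^k/k!\le2^{-k}e^{2z}$, all three are bounded by $\Omega2^{-k}e^{2\Omega\|u-w\|}$.

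The entries of $u-w^0$ are centered and sub-Gaussian with proxy $2a\Lambda(2a)^2$, for every $x$. So \eqref{avg} and \eqref{subg} give
\[
\|\EE\,\Gamma(w^0,u)\|_*\le5\Lambda(2a)\,\Omega\,2^{-k}\exp\big(8\Omega^2a^3\Lambda(2a)^2\big)\le1/(3a).
\]
The much larger constant $\Lambda(2ka)$ does not enter, because $w^1,\ldots,w^k$ are exactly unbiased. This is why the choice of $k$ is not circular.

\emph{Step 3: truncation.} Let $\chi$ be a smooth radial cutoff with a fixed profile, equal to $1$ on the unit ball and to $0$ outside the ball of radius $2$. Put
\[
U=C\Omega^2a^3k^3\Lambda(2ka)^2,\qquad G'(w^0,\ldots,w^k)=\bar G(w^0)+\chi(d/U)J(w^0,d).
\]
By \eqref{bern}, $J$ and its gradient in $(w^0,d)$ are bounded by $2\Omega e^{\Omega\|d\|}$. The function $(1-\chi(d/U))J$ vanishes for $\|d\|\le U$, so it and its gradient are $O(\Omega e^{-U}e^{2\Omega\|d\|})$.

A row of $d$ has at most $ak$ entries, each centered and sub-Gaussian with proxy $4ka\Lambda(2ka)^2$. The map $x\mapsto(w^0,d)$ is $3k\Lambda(2ka)$-Lipschitz. By \eqref{avg}, \eqref{subg} and the choice of $U$, truncation changes the mean by at most $1/(3a)$ in $\|\cdot\|_*$. Also, $J$ has degree $k$ in $d$, so the first two derivatives of $G'$ are bounded by $a'\equiv(C\Omega U)^{k+2}$.

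\emph{Step 4: merging the copies.} The variable $\bar y=y^0/2+\sum_{j\ge1}y^j/(2k)$ has law $\mathcal N(x,aI)$, and its covariance with each $y^j$, $0\le j\le k$, is $aI$. Hence the residuals $\eta^j=y^j-\bar y$ are jointly independent of $\bar y$, and their law does not depend on $x$. Define
\[
F'(y)=\EE_{\zeta,\eta}\,G'\big(u_{2a}(y+\eta^0),u_{2ka}(y+\eta^1),\ldots,u_{2ka}(y+\eta^k)\big).
\]
Then $F'\in\mathcal F(a')$ and $P_aF'(x)=\EE\,G'(w^0,\ldots,w^k)$. Adding the three errors and averaging over $\zeta$ gives $\|P_aF'-F\|_*\le1/a$.

The number $a'$ is obtained from $a$ by a fixed number of sums, products, powers and applications of $e_h$. So $a'\le e_H(a)$ for some $H=H(h)$.
\end{IEEEproof}

The next layer will need exact unbiasedness at arbitrarily large noise levels. We obtain it by iterating, as in the abstract Mittag-Leffler theorem. Letting each time step equal the current complexity keeps the height of the tower bounded.

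\begin{lemma}[Going back for all time]\label{lem:all}
There is $h'=h'(h)$ such that for every $a\ge\alpha$ and $F\in\mathcal F(a)$, some map $f$ of type $(h',a)$ satisfies $\|f-F\|_*\le2/a$.
\end{lemma}
\begin{IEEEproof}
Let $a_0=a$, $a_{j+1}=e_H(a_j)\ge2a_j$, and $T_j=\sum_{l<j}a_l$. Starting from $F_0=F$, Lemma~\ref{lem:step} gives $F_j\in\mathcal F(a_j)$ with $\|P_{a_j}F_{j+1}-F_j\|_*\le1/a_j$. Whenever $T_j\ge t$,
\[
\|P_{T_{j+1}-t}F_{j+1}-P_{T_j-t}F_j\|_*\le1/a_j .
\]
Hence $f_t=\lim_jP_{T_j-t}F_j$ exists as a uniform limit. It satisfies $P_\tau f_{t+\tau}=f_t$ and $\|f_0-F\|_*\le2/a$.

Given $t$, let $j$ be the least index with $T_j\ge t$. Then $\Lip f_t\le a_j^2e_h(2a_j)+1$. If $j\le1$, then $a_j\le e_H(a)$. Otherwise $a_{j-2}\le T_{j-1}<t$, so $a_j\le e_{2H}(t)$. In both cases $\Lip f_t\le e_{h'}(t+a)$, with $h'$ depending only on $h$.
\end{IEEEproof}

\textbf{Proof of Proposition~\ref{prop}}: The identity has type $(1,2)$. Suppose that layer $\ell-1$ is uniformly within $E_{\ell-1}$ of a map of type $(h,\alpha)$. Applying $\theta^{(\ell)}$ gives a map $g$ of type $(h,\alpha+B)$. By mollification, each of the $K$ components of $\phi^{(\ell)}$ is uniformly within $\varepsilon'$ of a function $G$ whose first two derivatives are bounded in terms of $B,K,\varepsilon'$.

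Choose $a\ge2/\varepsilon'$ large enough that each $G(g)$ lies in $\mathcal F(a)$, and apply Lemma~\ref{lem:all} to each. Together the $K$ outputs form a map of type $(h',a+K)$, with error
\[
E_\ell\le B^2E_{\ell-1}+2\varepsilon'\sqrt{BKn}.
\]
For small $\varepsilon'$, after $L$ steps we have a map $f$ within $\varepsilon\sqrt n$ of $\Phi$. The height in its type depends only on $L$, and the other parameter only on $L,B,K,\varepsilon$. Take $\Psi=f_T$.

It remains to obtain the stated heights for $L\le2$. Constants may now depend on $B,K,\varepsilon$. Band-limit $\phi^{(1)}$ as in Step 1, with a small constant $\rho$. This gives a uniform approximation $\bar\phi$ satisfying \eqref{bern} with a constant $\Omega$. Row $i$ of $\theta^{(1)}Z$ has covariance $S_i\preceq B^2I_K$. Put $\Delta_i={\rm Tr}(S_i\nabla^2)$ and define
\[
g_{t,i}(x)=\big(e^{-t\Delta_i/2}\bar\phi\big)\big((\theta^{(1)}x)_i\big)
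\]
by its power series. By \eqref{bern}, the series converges and $\Lip g_t\le e^{C(t+1)}$. Termwise Gaussian integration gives $P_\tau g_{t+\tau}=g_t$. This settles $L=1$.

For $L=2$, run the proof of Lemma~\ref{lem:step} once on each $G(\theta^{(2)}g_0)$, with $a=CT$ and $\Lambda(\tau)=e^{C(\tau+a)}$. The explicit choices there give $\Omega,k\le e^{CT}$ and $\Lambda(2ka),U,a'\le e_2(CT)$. Thus $\Lip F'\le a'\sqrt{k+1}\,\Lambda(2ka)\le e_2(CT)$. Take the maps $P_{a-T}F'$ as the columns of $\Psi$. \hfill$\blacksquare$

\subsection{\textbf{Necessity of the conditions on $s_n$}}
In the counterexamples there are no data $D$, and only the first columns of $X$ and $\Phi$ are nonzero. The side channel then reduces to a scalar one, with signal-to-noise ratio $s=\lambda_{11}\le(2K+1)s_n$.

Let $\Phi$ have $m$ rows, with average $\bar\Phi$. The Nishimori identity, and testing $\Sigma$ on the constant vector, give
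\begin{equation}\label{low}
\EE\big\langle\|Q_\Phi-\langle Q_\Phi\rangle\|^2\big\rangle=\frac{\EE[\Phi(X)^\intercal\Sigma\,\Phi(X)]}{n^2}\ge\frac{\EE\,{\rm Tr}\,\Sigma^2}{n^2}\ge\Big(\frac mn\,\EE\Var(\bar\Phi(X)|Y)\Big)^2 .
\end{equation}
For any random sign $\sigma$ we also have
\begin{equation}\label{tri}
\big(\EE\Var(\bar\Phi(X)|Y)\big)^{1/2}\ge\big(\EE\Var(\sigma|Y)\big)^{1/2}-\|\bar\Phi(X)-\sigma\|_{L^2}.
\end{equation}
It therefore suffices to encode a uniform sign in $X$ so that $\Phi$ reads it and $Y$ does not.

\textbf{Necessity in Theorem~\ref{thm:entry}}: We match moments, as in \cite{LNS,CL}. Let $\mu_\pm$ be the law of $j/d$, where $j\sim{\rm Bin}(d,1/2)$ is conditioned to be even or odd. Their moments agree below order $d$ and differ at order $d$. Given $\sigma$, draw the $X_i$ independently from $\mu_\sigma$. Some affine function $\phi$ of $x^d$ has mean $\pm1$ under $\mu_\pm$, and then $\bar\Phi(X)-\sigma\to0$ in $L^2$.

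Relative to $\mathcal N(0,1)$, the output densities are $f_\pm(y)=\int e^{\sqrt sxy-sx^2/2}d\mu_\pm(x)$. For $s\le1$, Taylor's formula gives $|f_+-f_-|\le C_ds^{d/2}e^{2|y|}$, while $f_\pm\ge e^{-|y|-1/2}$. Their squared Hellinger distance is therefore $O(s^d)$. If $p_\pm$ are the conditional densities of $Y$, Cauchy--Schwarz gives
\[
\EE\Var(\sigma|Y)=\int\frac{2p_+p_-}{p_++p_-}\ge\Big(\int\sqrt{p_+p_-}\Big)^2\ge(1-Cs^d)^{2n}.
\]
This stays away from zero along any subsequence where $ns_n^d$ is bounded, which proves (a). If $s_n$ is not $n^{-o(1)}$, such a subsequence exists for some $d$, which proves (b).

\textbf{A code that one layer can read}: We need a secret-sharing scheme with a simple decoder, in the spirit of \cite{BIVW}. Its rate and the Lipschitz constant of its decoder must not depend on the level of secrecy.

Let $p$ be the probability density proportional to $(\sin(z/8)/z)^8$. Its Fourier transform $\hat p$ is supported in $[-1,1]$. Now let $\mu_+$ give mass $2p(z)$ to each even integer $z$, and $\mu_-$ the same to each odd one. By Poisson summation, their characteristic functions are $\sum_l(\pm1)^l\hat p(t+\pi l)$. So they are symmetric probability laws, with finite sixth moments, whose characteristic functions agree on $[-1,1]$.

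Fix an integer $A\ge1$ and a power of two $r$. Put $M=A^6$ and $k=r^2$. Let $\mathsf H$ be a symmetric orthogonal $k\times k$ matrix with entries $\pm1/r$. To encode $w\in\{\pm1\}^k$, draw independent $u_i\sim\mu_{w_i}$ and set $v=\mathsf Hu$. Then draw conditionally independent signs $\xi_{jl}$, for $j\le k$ and $l\le M$, with means $\sin(v_j/A)$.

\emph{Secrecy.} The mean of a product of at most $r$ distinct output signs is a fixed linear combination of terms $\EE e^{{\rm i}t\cdot u}$ with $\|t\|_\infty\le r/(Ar)\le1$. It does not depend on $w$. Hence the joint law of any $r$ output signs does not depend on $w$.

\emph{Decoding.} Let $\bar\xi_j=M^{-1}\sum_l\xi_{jl}$ and ${\rm Dec}(\xi)=\cos(\pi A\mathsf H\bar\xi)$. This is one layer, with activation $\cos(\pi\,\cdot)$ and weights of norm $A/\sqrt M\le1$. In root-mean-square norms it is $\pi A$-Lipschitz. We have $\cos(\pi u)=w$, and $\EE v_j^6\le C$ by Khintchine's inequality. Thus, for every $w$,
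\begin{equation}\label{dec}
\frac1k\EE\|{\rm Dec}(\xi)-w\|^2\le\frac{\pi^2}k\sum_j\EE(A\bar\xi_j-v_j)^2\le\pi^2\Big(\frac{A^2}M+\max_j\frac{\EE v_j^6}{36A^4}\Big)\le\frac C{A^4}.
\end{equation}

\textbf{Proof of Theorem~\ref{thm:deep}(b)}: Take $L$ such codes, with parameters $A_\ell,M_\ell,r_\ell,k_\ell$. A level-$\ell$ array consists of signs indexed by
\[
[k_1]\times\cdots\times[k_\ell]\times[M_{\ell+1}k_{\ell+1}]\times\cdots\times[M_Lk_L].
\]
Fill the level-$L$ array with $\sigma$. Pass from level $\ell$ to level $\ell-1$ by applying code $\ell$ independently to every line along axis $\ell$. The level-$0$ array has $N=\prod_\ell M_\ell k_\ell$ entries. Let $X$ consist of $\lfloor n/N\rfloor$ such arrays, independent given $\sigma$, padded with zeros.

Let $\Phi$ apply the decoders $1,\ldots,L$ in turn. It has depth $L$ and bound $\pi$, and $m\ge n/(2\prod_\ell M_\ell)$ once $N\le n$. By \eqref{dec} and the Lipschitz bounds,
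\[
\|\bar\Phi(X)-\sigma\|_{L^2}\le\sum_{\ell=1}^L\frac C{A_\ell^2}\prod_{j>\ell}\pi A_j\le\frac12,
\]
if we choose $A_L$, then $A_{L-1}$, and so on, sufficiently large. These choices depend only on $L$.

It remains to show that $Y$ misses $\sigma$. We use Samorodnitsky's inequality in the form of \cite[Sec.~6 and App.~B]{PW}. Suppose a memoryless binary-input channel has output densities with $\int(\sqrt{q_+}-\sqrt{q_-})^2\le s\le1$. Then every Markov chain $\sigma\to X\to Y$ through it satisfies $I(\sigma;Y)\le I(\sigma;X_S|S)$, where $S$ contains each index independently with probability $s$. For our channel the integral is $2(1-e^{-s/2})\le s$.

An \emph{$\ell$-slab} of an array is obtained by fixing the coordinates $\ell+1,\ldots,L$. Call a $0$-slab \emph{exposed} if it lies in $S$. Call an $\ell$-slab exposed if more than $r_\ell$ of its $M_\ell k_\ell$ sub-slabs are exposed.

We claim that, for fixed $S$, the law of the revealed signs in an unexposed $\ell$-slab does not depend on its level-$\ell$ content. This is trivial for $\ell=0$. Given level $\ell-1$, the sub-slabs are encoded independently, and by induction the unexposed ones contribute a fixed law. The exposed ones contain at most $r_\ell$ level-$(\ell-1)$ signs from each line along axis $\ell$. Secrecy and the independence of the lines prove the claim.

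Let $\varepsilon_\ell$ be the probability that an $\ell$-slab is exposed. Then $\varepsilon_0=s$, and
\[
\varepsilon_\ell\le\binom{M_\ell r_\ell^2}{r_\ell}\varepsilon_{\ell-1}^{r_\ell}\le(eM_\ell r_\ell\varepsilon_{\ell-1})^{r_\ell}\le e^{-r_\ell}
\qquad\text{if}\quad\varepsilon_{\ell-1}\le\frac1{e^2M_\ell r_\ell}.
\]
Let $r_L$ be the least power of two above $2\log n$, and $r_{\ell-1}$ the least power of two above $\log(e^2M_\ell r_\ell)$. Then $N=o(n)$ and $r_1\le C_L\log^{(L)}n$ for large $n$.

If $s_n\log^{(L)}n\le c(L,K)$ with a small enough constant, the displayed condition holds for $\ell=1$, and hence for every $\ell$. So $\varepsilon_L\le n^{-2}$. With probability at least $1-1/n$ no array is exposed, and the claim gives $I(\sigma;Y)\le(\log2)/n$. By Pinsker's inequality, $\EE\Var(\sigma|Y)\to1$ along these $n$, uniformly in $\lambda$. Inequalities \eqref{low} and \eqref{tri} now give $\limsup\mathcal V_n(\Phi)>0$. \hfill$\blacksquare$

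\end{document}
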